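# A global version of the nonsmooth Newton method

Claude

*Autonomous unpublished manuscript*

The generalized-Jacobian Newton method of Qi and Sun converges superlinearly from points near a nonsingular zero of a semismooth function. We show that a bound on the step length makes this convergence global. Let $F:\mathbb R^n\to\mathbb R^n$ be semismooth and let $\|F\|$ have bounded level sets. If all generalized Jacobians are nonsingular, then for almost every starting point and every sufficiently small bound the method converges to a zero, and only finitely many steps are shortened. If $F$ is strongly semismooth and each step is given the sign of the determinant, it suffices that the generalized Jacobians be nonsingular at the zeros and have positive determinants wherever $F$ takes its initial value. This extends Smale's global Newton method from $C^2$ functions to strongly semismooth functions. An application to nonmonotone variational inequalities is given.

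*Key words:* Newton's method, generalized Jacobian, semismoothness, global convergence, Sard's theorem.

## 1. Introduction

The iteration

$$x^{k+1}=x^k-V_k^{-1}F(x^k),\qquad V_k\in\partial F(x^k), \tag{1.1}$$

is the standard method for the equation

$$F(x)=0, \tag{1.2}$$

where $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitzian and $\partial F$ is Clarke's generalized Jacobian [10]. Qi and Sun [21, Theorem 3.2] proved that it converges superlinearly near a zero $x^*$ if $F$ is semismooth at $x^*$ and all $V\in\partial F(x^*)$ are nonsingular; see also Kummer [18]. Their global theorem [21, Theorem 3.3] requires the linearization error to be uniformly small on a ball around the starting point.

Far from a zero, it is natural to shorten the step:

$$x^{k+1}=x^k-\alpha_kV_k^{-1}F(x^k),\qquad \alpha_k=\min\{1,\ \Delta/\|V_k^{-1}F(x^k)\|\}. \tag{1.3}$$

The usual analysis of damping does not apply, because the Newton direction need not be a descent direction for $\|F\|$, and it changes discontinuously with $x^k$. In this paper we show that (1.3) converges nevertheless. Suppose that $F$ is semismooth everywhere, $\|F\|$ has bounded level sets, and all generalized Jacobians are nonsingular. Then for almost every $x^0$, all sufficiently small $\Delta$ and arbitrary choices of $V_k$, the iterates converge to a zero, and (1.3) becomes (1.1) after $O(1/\Delta)$ steps.

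In Section 2 we prove a Sard theorem for the direction $F/\|F\|$. It says that, for almost every ray from the origin, the generalized Jacobians at each point mapped into the ray agree on a hyperplane and are transversal to the ray. The only extra assumption is strong semismoothness at points with a singular generalized Jacobian.

In Section 3 we prove the convergence theorem for a signed form of (1.3), which can pass through such singular points. Besides the assumption just mentioned, it needs a compactness condition, positive determinants where $F=F(x^0)$, and nonsingular Jacobians of one orientation at each zero. The closest earlier results are those of Smale [26] and Hirsch and Smale [16] for $C^2$ functions, and the path-following methods for piecewise linear and piecewise smooth functions [2, 9, 13, 17]. We compare our theorem with these and with other globalizations of (1.1).

In Section 4 we apply the theorem to variational inequalities with strongly semismooth data on certain compact convex sets, without monotonicity.

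## 2. Regular points of semismooth functions

Throughout the paper, $\Omega\subset\mathbb R^n$ is open, $F:\Omega\to\mathbb R^n$ is locally Lipschitzian, and $\|\cdot\|$ is the Euclidean norm. We are given an upper semicontinuous mapping $\mathcal V$ from $\Omega$ to nonempty compact sets of $n\times n$ matrices such that, at every $x\in\Omega$,

$$\sup_{V\in\mathcal V(x+h)}\|F(x+h)-F(x)-Vh\|=o(\|h\|)\qquad\text{as }h\to0. \tag{2.1}$$

We say that (2.1) has *order $p$* at $x$, where $0<p\le1$, if its left-hand side is $O(\|h\|^{1+p})$.

If $F$ is semismooth on $\Omega$, we may take $\mathcal V=\partial F$, by (2.8) and (2.17) of [21]. We may also take $\mathcal V=\partial_BF$, the set of limits of Jacobians used by Qi [20]. In both cases (2.1) has order $p$ wherever $F$ is $p$-order semismooth. *Strongly semismooth* means 1-order semismooth.

For positive integers $i,j$, let $S_{ij}$ be the set of $x\in\Omega$ such that

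$$\|F(z)-F(x)-V(z-x)\|\le\|z-x\|/i \tag{2.2}$$

for all $z\in\Omega$ with $\|z-x\|<1/j$ and all $V\in\mathcal V(z)$. These sets are closed in $\Omega$, and $\bigcup_jS_{ij}=\Omega$ for each $i$.

We need three lemmas. For curves, the first is the chain rule studied in [6, 25]. The second adapts a classical argument for convex functions, see [1].

**Lemma 2.1.** *Let $g$ be a locally Lipschitzian function from an open subset of $\mathbb R^m$ into $\Omega$. Then for almost every $w$,*

$$J(F\circ g)(w)=V\,Jg(w)\qquad\text{for all }V\in\mathcal V(g(w)).$$

**Proof.** Almost every $w$ is a point of differentiability of $g$ and $F\circ g$, and a density point of each set $g^{-1}(S_{ij})$ that contains it. Fix such a $w$, a vector $h\in\mathbb R^m$ and an integer $i$. Choose $j$ with $g(w)\in S_{ij}$. By density, there are $t_r\downarrow0$ and $h_r\to h$ with $g(w+t_rh_r)\in S_{ij}$. Apply (2.2) with $x=g(w+t_rh_r)$ and $z=g(w)$, divide by $t_r$, and pass to the limit. This gives

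$$\|J(F\circ g)(w)h-V\,Jg(w)h\|\le\|Jg(w)h\|/i$$

for every $V\in\mathcal V(g(w))$. Now let $i\to\infty$. $\square$

**Lemma 2.2.** *The set $\Sigma$ of points where $\mathcal V$ is not single-valued is covered by countably many graphs of Lipschitzian functions over coordinate hyperplanes.*

**Proof.** Define the seminorm $q_x(h)=\max\{\|(V-V')h\|:V,V'\in\mathcal V(x)\}$. For each $x\in\Sigma$ there are a coordinate vector $e_l$ and integers $i,j$ with

$$q_x(e_l)\ge1/i,\qquad q_x(\cdot)\le i\|\cdot\|,\qquad x\in S_{4i,j}.$$

Suppose that $x,x'$ have the same indices $l,i,j$ and $\|x-x'\|<1/j$. Write $x-x'=ae_l+h$ with $h\perp e_l$. Since $x'\in S_{4i,j}$, we have $q_x(x-x')\le\|x-x'\|/(2i)$. Hence

$$|a|/i\le q_x(x-x')+q_x(h)\le(|a|+\|h\|)/(2i)+i\|h\|,$$

that is, $|a|\le(1+2i^2)\|h\|$. Thus $\Sigma$ is a countable union of sets on which one coordinate is a Lipschitzian function of the others. Each such function extends to the whole hyperplane. $\square$

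Let $\operatorname{adj}V$ denote the adjugate of $V$, so that $V\operatorname{adj}V=(\det V)I$.

**Lemma 2.3.** *Suppose that the matrices $V_1,\dots,V_r$ agree on a hyperplane through the origin, and let $\lambda_i\ge0$, $\sum\lambda_i=1$. Then*

(i) $\operatorname{adj}\sum\lambda_iV_i=\sum\lambda_i\operatorname{adj}V_i$;

(ii) *if the determinants of the $V_i$ are nonzero and have one sign, then $\sum\lambda_iV_i^{-1}$ is nonsingular.*

**Proof.** We have $V_i=V_1+a_i\nu^{\mathrm T}$, where $\nu$ is normal to the hyperplane. Every minor of $V_1+a\nu^{\mathrm T}$ is an affine function of $a$. This proves (i). The inverses agree on the image of the hyperplane. So the same reasoning gives $\det\sum\lambda_iV_i^{-1}=\sum\lambda_i/\det V_i\ne0$. $\square$

We call $x\in\Omega$ a *regular point* if $F(x)\neq0$, the matrices in $\mathcal V(x)$ agree on some hyperplane through the origin, and

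$$(\operatorname{adj}V)F(x)\ne0\qquad\text{for all }V\in\operatorname{co}\mathcal V(x).$$

Put $u(x)=F(x)/\|F(x)\|$. Let $Q(y)$ be the Jacobian of $y\mapsto y/\|y\|$; its kernel is spanned by $y$. By Cramer's rule, for $y\neq0$,

$$(\operatorname{adj}V)y\ne0\iff\operatorname{rank}[V,\ y]=n\iff\operatorname{rank}Q(y)V=n-1. \tag{2.3}$$

In this case the kernel of $Q(y)V$ is spanned by $(\operatorname{adj}V)y$.

We will use two published results. Bates [5] proved that if $\varphi:\mathbb R^n\to\mathbb R^{n-1}$ has a Lipschitzian derivative, then $\{\varphi(x):\operatorname{rank}J\varphi(x)<n-1\}$ has measure zero. Whitney's extension theorem [27, Chapter VI, Theorem 4] concerns bounded data $\varphi(x),U_x$ on a set $S\subset\mathbb R^n$ that satisfy

$$\|\varphi(x')-\varphi(x)-U_x(x'-x)\|\le M\|x'-x\|^2,\qquad\|U_x-U_{x'}\|\le M\|x-x'\|. \tag{2.4}$$

It states that they are the values and derivatives on $S$ of a function on $\mathbb R^n$ with a Lipschitzian derivative.

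**Theorem 2.4.** *Suppose that (2.1) has order 1 at every $x$ for which $\mathcal V(x)$ contains a singular matrix. Then*

$$N=\{u(x):F(x)\ne0,\ x\text{ is not regular}\}$$

*has $(n-1)$-dimensional measure zero in the unit sphere.*

**Proof.** If $n=1$, every point with $F(x)\ne0$ is regular. Let $n\ge2$.

First consider the points of $\Sigma$. Let $g:\mathbb R^{n-1}\to\mathbb R^n$ parametrize one of the graphs in Lemma 2.2, and restrict $g$ to the open set where $g(w)\in\Omega$ and $F(g(w))\neq0$. By Lemma 2.1, for almost every $w$ the matrices in $\mathcal V(g(w))$ agree on the range of $Jg(w)$, which is a hyperplane, and

$$J(u\circ g)(w)=Q(F(g(w)))\,V\,Jg(w)\qquad\text{for all }V\in\operatorname{co}\mathcal V(g(w)).$$

If this matrix has rank $n-1$, then $g(w)$ is regular by (2.3). The remaining $w$ lie in a null set or in the set where $J(u\circ g)$ has smaller rank. By the area formula [14, Section 3.3], their image under $u\circ g$ has $(n-1)$-dimensional measure zero.

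Now let $x\notin\Sigma$ be a point with $F(x)\ne0$ that is not regular. Then $\mathcal V(x)=\{V_x\}$ and $(\operatorname{adj}V_x)F(x)=0$. So $V_x$ is singular, and (2.1) has order 1 at $x$, say with constant $M$. For small $h$ put $\chi(t)=[F(x+th)-F(x)]/t$, $0<t\le1$. By Lemma 2.1, for almost every $t$ and $V\in\mathcal V(x+th)$,

$$\|\chi'(t)\|=t^{-2}\|tVh-F(x+th)+F(x)\|\le M\|h\|^2.$$

Also $\chi(t)\to V_xh$ as $t\downarrow0$, by (2.1) and upper semicontinuity. Therefore

$$\|F(x+h)-F(x)-V_xh\|\le M\|h\|^2.$$

Choose $l$ with $F_l(x)\ne0$, and let $\varphi=(F_i/F_l)_{i\ne l}$. Then $\varphi$ has a derivative $U_x$ at $x$, of rank less than $n-1$ by (2.3). For some integer $j$ we have $\|\varphi(x)\|\le j$, $\|U_x\|\le j$ and

$$\|\varphi(x+h)-\varphi(x)-U_xh\|\le j\|h\|^2\qquad\text{for }\|h\|\le1/j. \tag{2.5}$$

Split the points under consideration into countably many sets $S$, each with fixed $l,j$ and with diameter at most $1/(2j)$. Let $x,x'\in S$, $r=\|x-x'\|$ and $\|h\|\le r$. Use (2.5) to expand $\varphi(x+h)$ at $x$, and to expand $\varphi(x+h)$ and $\varphi(x)$ at $x'$. Subtraction gives $\|(U_x-U_{x'})h\|\le6jr^2$. So (2.4) holds on $S$. By the theorems of Whitney and Bates, $\varphi(S)$ has measure zero. Up to sign, $u$ is a smooth function of $\varphi$. Hence $u(S)$ has measure zero in the sphere. $\square$

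**Remark.** Sard's theorem fails for $C^1$ functions from $\mathbb R^2$ to $\mathbb R$ [29]. This is why order 1 is assumed at singular points.

## 3. A global version of Newton's method

Fix $\Delta>0$. We consider the iteration

$$x^{k+1}=x^k-\frac{(\operatorname{adj}V_k)F(x^k)}{\max\{|\det V_k|,\ \|(\operatorname{adj}V_k)F(x^k)\|/\Delta\}},\qquad V_k\in\mathcal V(x^k). \tag{3.1}$$

If $\det V_k>0$, this is (1.3). If $\det V_k<0$, the step in (1.3) is reversed. The formula also makes sense for singular $V_k$, unless $(\operatorname{adj}V_k)F(x^k)=0$. Each step has length exactly $\Delta$, except when $V_k$ is nonsingular and $\|V_k^{-1}F(x^k)\|<\Delta$.

Let $O$ be the open set of $x\in\Omega$ such that $(\operatorname{adj}V)F(x)\ne0$ for all $V\in\mathcal V(x)$. For $x\in O$ put

$$d(x,V)=-\frac{(\operatorname{adj}V)F(x)}{\|(\operatorname{adj}V)F(x)\|},\qquad D(x)=\operatorname{co}\{d(x,V):V\in\mathcal V(x)\}.$$

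A *trajectory* is a Lipschitzian curve in $O$ with $\dot x(t)\in D(x(t))$ almost everywhere. The mapping $D$ is upper semicontinuous with compact convex values. Hence uniform limits in $O$ of its Euler polygons, with step sizes tending to zero, are trajectories [4, Theorem 1.4.1].

Each vector $d(x,V)$ keeps the direction of the corresponding linearization of $F$ fixed, but a convex combination of such vectors need not keep $u$ fixed. The next lemma shows that this difficulty does not arise near a regular point.

**Lemma 3.1.** *Let $\bar x$ be regular. There are an open ball $U\subset O$ centered at $\bar x$, a vector $\ell$ and a number $c>0$ such that*

(i) *$x\mapsto(u(x),\ell^{\mathrm T}x)$ is injective on $U$;*

(ii) *along every trajectory in $U$, $u$ is constant and $\ell^{\mathrm T}\dot x\ge c$ almost everywhere;*

(iii) *if $\det V>0$ for all $V\in\mathcal V(\bar x)$, then $\|F\|$ is strictly decreasing along every trajectory in $U$; if $\det V<0$ for all such $V$, it is strictly increasing.*

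**Proof.** By Lemma 2.3(i), the compact set $\{(\operatorname{adj}V)F(\bar x):V\in\operatorname{co}\mathcal V(\bar x)\}$ is convex. It does not contain $0$. Choose $\ell$ having a negative inner product with all its elements. Let the rows of $P$ be an orthonormal basis of $u(\bar x)^\perp$, and define

$$\Phi(x)=\begin{pmatrix}Pu(x)\\ \ell^{\mathrm T}x\end{pmatrix},\qquad A(x,V)=\begin{pmatrix}PQ(F(x))V\\ \ell^{\mathrm T}\end{pmatrix}.$$

By (2.3) and the choice of $\ell$, the matrices $A(\bar x,V)$, $V\in\operatorname{co}\mathcal V(\bar x)$, are nonsingular. They form a compact convex set, so their determinants have one sign. They also agree on a hyperplane. By Lemma 2.3(ii), all convex combinations of their inverses are nonsingular.

By upper semicontinuity, we can choose $U\subset O$ and $c>0$ so that

$$u(\bar x)^{\mathrm T}u(x)>0,\qquad \ell^{\mathrm T}d(x,V)\ge c\qquad(x\in U,\ V\in\mathcal V(x)),$$

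and so that the closed convex hull of the matrices $A(x,V)$, for these $x$ and $V$, and the closed convex hull of their inverses contain no singular matrix. By Lemma 2.1, along any Lipschitzian curve in $U$ and for almost every $t$,

$$\dot z=A(x,V)\dot x\qquad\text{for all }V\in\mathcal V(x),\qquad\text{where }z(t)=\Phi(x(t)). \tag{3.2}$$

Integrating along a segment gives $\Phi(x')-\Phi(x)=\bar A(x'-x)$ with $\bar A$ nonsingular. This proves (i).

Consider a trajectory, and a time at which (3.2) holds and $\dot x=\sum\lambda_id(x,V_i)$ is a convex combination with $V_i\in\mathcal V(x)$. Write $A_i=A(x,V_i)$ and $s_i=\ell^{\mathrm T}d(x,V_i)\ge c$. Since $V_id(x,V_i)$ is a multiple of $F(x)$, we have $A_id(x,V_i)=s_ie_n$, where $e_n$ is the last coordinate vector. Put $s=\sum\lambda_is_i$ and $\mu_i=\lambda_is_i/s$. Then

$$\dot x=s\Big(\sum\mu_iA_i^{-1}\Big)e_n.$$

On the other hand, (3.2) gives $\dot x=A_i^{-1}\dot z$ for every $i$, and so

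$$\dot x=\Big(\sum\mu_iA_i^{-1}\Big)\dot z.$$

The matrix in parentheses is nonsingular. Thus $\dot z=se_n$. Since $Pu$ determines $u$ on $U$, this proves (ii).

For (iii), shrink $U$ so that the determinants keep their sign on $U$. Put $y(t)=F(x(t))$. By (ii), $\dot y=\theta y$ for a scalar $\theta=\theta(t)$. By Lemma 2.1, $\dot x=\theta V^{-1}y$ for $V\in\mathcal V(x)$. Hence

$$0<\ell^{\mathrm T}\dot x=\frac{\theta}{\det V}\,\ell^{\mathrm T}(\operatorname{adj}V)y.$$

The last factor is negative, so $\theta$ and $\det V$ have opposite signs. $\square$

For a starting point $x^0$ with $F(x^0)\neq0$, we use the following conditions.

**(H1)** The set $C=\{x\in\Omega:F(x)=\tau F(x^0)\text{ for some }\tau\in[0,1]\}$ is compact.

**(H2)** $\det V>0$ for all $V\in\mathcal V(x)$ whenever $F(x)=F(x^0)$.

**(H3)** At each zero $x^*$ of $F$, the determinants of the matrices in $\mathcal V(x^*)$ are nonzero and have one sign, which may depend on $x^*$.

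Condition (H1) holds if $\{x\in\Omega:\|F(x)\|\le\|F(x^0)\|\}$ is compact. The case of negative determinants in (H2) is covered by changing the sign of one component of $F$. For $\mathcal V=\partial F$, condition (H3) is exactly the nonsingularity assumption of [21], because $\partial F(x^*)$ is convex.

**Proposition 3.2.** *Suppose that (H1) and (H2) hold and that all points of $C$ with $F(x)\ne0$ are regular. Let $0<\eta<\|F(x^0)\|$ and $C_\eta=\{x\in C:\|F(x)\|\ge\eta\}$. Then there is a number $T$ with the following property. If $x:[0,T']\to O$ is a trajectory with $x(0)=x^0$ and $\|F(x(t))\|\ge\eta$ for all $t$, then it lies in $C_\eta$ and $T'\le T$.*

**Proof.** Let $\bar t$ be the largest time with $x([0,\bar t])\subset C$. Suppose that $F(x(t))=F(x^0)$ for some $t\in(0,\bar t]$. By (H2) and Lemma 3.1(iii), $\|F\|>\|F(x^0)\|$ just before $t$, which is impossible in $C$. Hence

$$\|F(x(t))\|<\|F(x^0)\|\qquad\text{for }0<t\le\bar t. \tag{3.3}$$

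By Lemma 3.1(ii), $u(x(t))$ is constant near $\bar t$. If $\bar t<T'$, the curve therefore stays in $C$ beyond $\bar t$. This follows from (3.3) when $\bar t>0$, and from Lemma 3.1(iii) when $\bar t=0$. So $\bar t=T'$.

Next we show that the curve is injective. It is locally injective by Lemma 3.1(ii). So the pairs $t_1<t_2$ with $x(t_1)=x(t_2)$ form a compact set. Suppose this set is nonempty, and take a pair with $t_1$ least. By (3.3), $t_1>0$. Apply Lemma 3.1 at $x(t_1)$. Just before $t_1$, and again just before $t_2$, the function $\ell^{\mathrm T}x(t)$ takes all values slightly below $\ell^{\mathrm T}x(t_1)$, while $u$ equals $u(x^0)$. By Lemma 3.1(i), there is a pair with a smaller first time. This is a contradiction.

Finally, cover $C_\eta$ by finitely many balls $U_i$ from Lemma 3.1, with data $\ell_i,c_i$. On the set of times when $x(t)\in U_i$, the function $\ell_i^{\mathrm T}x(t)$ is injective and has derivative at least $c_i$. So this set has measure at most $\|\ell_i\|(\operatorname{diam}U_i)/c_i$. Let $T$ be the sum of these numbers. $\square$

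The local theorem of [21] extends to (3.1) for every $\Delta$.

**Theorem 3.3** (local convergence). *Suppose that $F(x^*)=0$ and $\det V>0$ for all $V\in\mathcal V(x^*)$. For all sufficiently small $r>0$, every $\Delta>0$ and $\|x^0-x^*\|<r$, the iteration (3.1) is well-defined and converges Q-superlinearly to $x^*$. For $k\ge3r/\Delta$ its steps are full Newton steps, and each at least halves $\|F\|$. If (2.1) has order $p$ at $x^*$, the convergence has order $1+p$.*

**Proof.** Near $x^*$ the determinants are positive and $\|V^{-1}\|$ is bounded. As in [21], (2.1) gives

$$\|x-V^{-1}F(x)-x^*\|=o(\|x-x^*\|),\qquad V\in\mathcal V(x), \tag{3.4}$$

with $O(\|x-x^*\|^{1+p})$ in the case of order $p$. It also gives $\|F(x)\|\ge b\|x-x^*\|$ for some $b>0$. Take $r$ so small that, on the ball of radius $r$, a full step at least halves both $\|x-x^*\|$ and $\|F\|$.

Put $\varepsilon_k=\|x^k-x^*\|$. Then $\|V_k^{-1}F(x^k)\|\le\frac32\varepsilon_k$, and with $\alpha_k$ as in (1.3),

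$$\varepsilon_{k+1}\le(1-\tfrac12\alpha_k)\varepsilon_k\le\varepsilon_k-\min\{\tfrac12\varepsilon_k,\tfrac13\Delta\}.$$

Thus $\varepsilon_k\le\frac23\Delta$, and hence $\alpha_k=1$, for $k\ge3r/\Delta$. The rates follow from (3.4). $\square$

**Theorem 3.4** (global convergence). *Suppose that (2.1) has order 1 at every $x$ for which $\mathcal V(x)$ contains a singular matrix. There is a set $E\subset\Omega$ of measure zero such that the following hold for every $x^0\in\Omega\setminus E$ with $F(x^0)\ne0$ that satisfies (H1) and (H2).*

(i) *For each $\eta>0$ there are $K,\Delta_0>0$ such that, for $0<\Delta\le\Delta_0$ and any choices of $V_k$, the iteration (3.1) is well-defined until it reaches a point with $\|F(x^k)\|<\eta$. This takes at most $K/\Delta$ steps.*

(ii) *If (H3) also holds, there are $K,\Delta_0>0$ such that, for $0<\Delta\le\Delta_0$ and any choices of $V_k$, the iteration (3.1) is well-defined and converges Q-superlinearly to a zero $x^*$. For $k\ge K/\Delta$ its steps are full Newton steps, and each at least halves $\|F\|$. If (2.1) has order $p$ at $x^*$, the convergence has order $1+p$.*

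**Proof.** Let $R$ be the set of $x$ at which all $V\in\mathcal V(x)$ are nonsingular. With $N$ from Theorem 2.4, put

$$E=\{x\in R:F(x)\ne0,\ u(x)\in N\}.$$

By (2.1), for each $x\in R$ there is a $j$ with $\|F(x+h)-F(x)\|\ge\|h\|/j$ for $\|h\|\le1/j$. So $R$ is a countable union of sets on which $F$ has a Lipschitzian inverse. The set $F(E)$ lies in the cone over $N$, which has measure zero. Hence $E$ has measure zero. If $x^0\notin E$ satisfies (H2), then $x^0\in R$ and $u(x^0)\notin N$. Therefore every point of $C$ with $F(x)\ne0$ is regular.

To prove (i), we may assume that $\eta<\|F(x^0)\|$. Let $T$ be given by Proposition 3.2. Choose $\rho>0$ so that the compact set $Y=\{x:\operatorname{dist}(x,C_\eta)\le2\rho\}$ lies in $O$ and $\|F\|\ge\eta/2$ on $Y$. Let $\Delta\le\rho$ be so small that $\Delta\|V\|<\eta/2$ for all $V\in\mathcal V(x)$, $x\in Y$. Then at any $x^k\in Y$ the iteration reads

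$$x^{k+1}=x^k+\Delta\,d(x^k,V_k).$$

Let $m$ be the first index for which one of the following holds:

$$\|F(x^m)\|<\eta,\qquad\operatorname{dist}(x^m,C_\eta)>\rho,\qquad m\Delta\ge T+1. \tag{3.5}$$

The iterates up to $x^m$ are well-defined and lie in $Y$.

Take any sequence of runs with $\Delta\to0$. The polygons through the points $(k\Delta,x^k)$, $k\le m$, have Lipschitz constant 1. By passing to a subsequence, we may assume that $m\Delta\to T'$ and that the polygons converge uniformly to a trajectory $x(\cdot)$ on $[0,T']$. It starts at $x^0$ and satisfies $\|F(x(t))\|\ge\eta$. By Proposition 3.2,

$$\bar x:=x(T')=\lim x^m\in C_\eta,\qquad T'\le T.$$

So the last two alternatives in (3.5) fail for all late runs of the subsequence. Since the sequence of runs was arbitrary, they fail whenever $\Delta$ is small enough. This proves (i) with $K=T+1$. It also shows that $\|F(\bar x)\|=\eta$, and hence $T'>0$.

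Now assume (H3). By (2.1) the zeros are isolated. They lie in the compact set $C$, so there are finitely many. Call a zero positive or negative according to the sign in (H3). Choose $r$ so that Theorem 3.3 applies in the open ball of radius $r$ around each positive zero, and all determinants are negative in the open ball of radius $r$ around each negative zero. By compactness, we can choose $\eta\in(0,\|F(x^0)\|)$ so small that every point of $C$ with $\|F(x)\|\le\eta$ lies in one of these balls.

Repeat the preceding argument with this $\eta$. The point $\bar x$ cannot lie in the ball of a negative zero. Otherwise Lemma 3.1(iii) would give $\|F(x(t))\|<\eta$ just before $T'$. Hence $\bar x$ lies in the ball of a positive zero. The sequence of runs was again arbitrary, so $x^m$ lies in such a ball whenever $\Delta$ is small enough. Theorem 3.3, started at $x^m$, gives (ii) with $K=T+1+3r$. $\square$

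The first corollary is the result announced in Section 1.

**Corollary 3.5.** *Let $F:\mathbb R^n\to\mathbb R^n$ be semismooth, with $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. Suppose that either*

(a) *all $V\in\partial F(x)$ are nonsingular for every $x$, and $\mathcal V=\partial F$; or*

(b) *all $V\in\partial_BF(x)$ have positive determinant for every $x$, and $\mathcal V=\partial_BF$.*

*Then for almost every $x^0$ and all sufficiently small $\Delta$, the iteration (1.3) with any $V_k\in\mathcal V(x^k)$ converges to a zero of $F$, with the rates in Theorem 3.4(ii).*

**Proof.** In case (a), the sign of the determinants is locally constant, by convexity and upper semicontinuity. So it is constant on $\mathbb R^n$. Changing the sign of a component of $F$ does not change (1.3), so we may assume that the sign is positive. In both cases (3.1) is then (1.3), no matrix is singular, and (H1)–(H3) hold. $\square$

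**Corollary 3.6.** *Let $F:\mathbb R^n\to\mathbb R^n$ be strongly semismooth, with $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. Suppose that the matrices in $\partial F(x)$ are nonsingular at the zeros of $F$ and have positive determinant outside a bounded set $B$. Then for almost every $x^0$ with $\|F(x^0)\|>\sup_B\|F\|$ and all sufficiently small $\Delta$, the iteration (3.1) with $\mathcal V=\partial F$ converges Q-quadratically to a zero.*

**Proof.** Every point with $F(x)=F(x^0)$ lies outside $B$. So (H1)–(H3) hold. $\square$

In Corollary 3.6, $\|F\|$ may have local minimizers that are not zeros. The iterates can pass them because the residual is allowed to increase.

The threshold $\Delta_0$ depends on $F$ and $x^0$, and we give no estimate for it. It need not be known, since one can restart with smaller steps, as in [16]. In run $j=1,2,\dots$, apply (3.1) from $x^0$ with $\Delta=2^{-j}$. Abandon the run if a step is undefined or leaves $\Omega$. Abandon it also if some step with $k\ge j2^j$ is not a full Newton step or fails to halve $\|F\|$.

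**Corollary 3.7.** *Under the assumptions of Theorem 3.4(ii), suppose that $\{x\in\Omega:\|F(x)\|\le\|F(x^0)\|\}$ is compact. Then only finitely many runs are abandoned, and the last run converges to a zero with the rates stated there.*

**Proof.** A run with $j\ge K$ and $2^{-j}\le\Delta_0$ is never abandoned. In any run that is never abandoned, $F(x^k)\to0$ and the steps are eventually full Newton steps. By compactness the iterates accumulate at a zero. Estimate (3.4) holds there for either sign of the determinants, and gives the conclusion. $\square$

The null set in Theorem 3.4 cannot be removed. Identify $\mathbb R^2$ with $\mathbb C$, and let $F(z)=1+z^2/|z|$, $F(0)=1$. The function $F-1$ is positively homogeneous and smooth away from $0$, so $F$ is strongly semismooth. All matrices in $\partial_BF$ have determinant 2, the zeros are $\pm\mathrm i$, and Corollary 3.5(b) applies. On the real axis one may take $V_k=\pm\operatorname{diag}(1,2)$. From a real starting point the iterates then remain real, where $F\ge1$, whatever step lengths are used. This example also shows that (b) covers functions excluded by (a), since $0\in\partial F(0)$.

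We now compare Theorem 3.4 with earlier work. It keeps the rates of [21, Theorem 3.2] while removing the closeness of $x^0$ to a zero, and it has no counterpart of the smallness condition $\beta(\gamma+\delta)<1$ in [21, Theorem 3.3]. In exchange, it assumes (2.1) on all of $\Omega$, shortens finitely many steps, and excludes a null set of starting points.

The use of the sign of the determinant goes back to Branin [7] and Smale [26]. Smale, and Hirsch and Smale [16], established global convergence for $C^2$ functions by applying Sard's theorem to $F/\|F\|$. The outline of our proof is theirs. For piecewise linear functions, the same paths were followed by Katzenelson [17], Chien and Kuh [9], and Eaves and Scarf [13]. The idea that a generic path avoids corners comes from this literature, and it was carried over to piecewise smooth functions in [2]. Those methods work with the individual pieces and their boundaries. Theorem 2.4 and Lemma 3.1 need no decomposition into pieces, and (3.1) never locates a point of nondifferentiability.

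Other globalizations of (1.1) use a different direction or additional structure. Pang's damped method [19] solves a nonlinear equation in the directional derivative at each step; see [15, 20] for further developments. Ralph's path search [22] follows the solutions of a nonsmooth model. The method of [11] relies on a continuously differentiable merit function. The recent methods [3, 12, 30] treat optimization problems and use the objective function. Charisopoulos and Davis [8] replace nonsingularity by an error bound, and Roubal [24] treats generalized equations, but these results are respectively local and semilocal. We know of no earlier global convergence theorem for general semismooth equations in which every step is a multiple of the Newton step for an arbitrarily chosen generalized Jacobian, and no descent or smallness condition is imposed.

## 4. Nonmonotone variational inequalities

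Let $X\subset\mathbb R^n$ be a nonempty compact convex set with metric projection $\Pi$, and let $G:\mathbb R^n\to\mathbb R^n$. Consider the problem

$$\text{(VI)}\qquad\text{find }x\in X\text{ such that }G(x)^{\mathrm T}(x'-x)\ge0\text{ for all }x'\in X.$$

Its solutions are the points $\Pi(z)$, where $z$ is a zero of the normal map [23]

$$F(z)=G(\Pi(z))+z-\Pi(z). \tag{4.1}$$

We assume that $G$ and $\Pi$ are strongly semismooth, and that the normal cone $N_X(v)$ has nonempty interior at some $v\in X$. The assumptions on $X$ hold for every polytope. They also hold for the set of symmetric matrices with eigenvalues in $[0,1]$, with $v=0$. Its projection is $Z\mapsto Z_+-(Z-I)_+$, and the semidefinite part $Z_+$ is strongly semismooth by [28].

Put

$$\mathcal V(z)=\{AB+I-B:A\in\partial G(\Pi(z)),\ B\in\partial\Pi(z)\},\qquad\mu=\max_{x\in X}\|G(x)-x\|.$$

Let $W$ be the set of points $z$ whose closed ball of radius $2\mu$ lies in the interior of $v+N_X(v)$. This is a nonempty open set. Starting in $W$ corresponds to the ray start of complementary pivoting, see [13].

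**Theorem 4.1.** *Under these assumptions, suppose that (4.1) satisfies (H3). Then for almost every $z^0\in W$ and all sufficiently small $\Delta$, the iteration (3.1) converges Q-quadratically to a point $z^*$ such that $\Pi(z^*)$ solves (VI). For any strongly semismooth $G$, condition (H3) holds with $G-b$ in place of $G$ for almost every $b\in\mathbb R^n$.*

**Proof.** The mapping $\mathcal V$ is upper semicontinuous with nonempty compact values. Let $V=AB+I-B\in\mathcal V(z+h)$, and write $x=\Pi(z)$, $x'=\Pi(z+h)$. Then

$$F(z+h)-F(z)-Vh=[G(x')-G(x)-A(x'-x)]+(A-I)[x'-x-Bh]=O(\|h\|^2).$$

So (2.1) has order 1 everywhere.

Since $\|F(z)-z\|\le\mu$, condition (H1) holds. If $F(z)=F(z^0)$, then $\|z-z^0\|\le2\mu$. For $z^0\in W$ this implies that $\Pi\equiv v$ near $z$, and so $\mathcal V(z)=\{I\}$. Thus (H2) holds, and the first assertion follows from Theorem 3.4.

Replacing $G$ by $G-b$ replaces $F$ by $F-b$. By Lemma 2.2, $F(\Sigma)$ has measure zero. At a point $z\notin\Sigma$, (2.1) shows that $F$ is differentiable and $\mathcal V(z)=\{JF(z)\}$. By the area formula, the image of the set where $JF(z)$ is singular has measure zero. If $b$ lies in neither image, then $F-b$ satisfies (H3). $\square$

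No monotonicity of $G$ is assumed, and $G$ need not be a gradient. One admissible choice is the $x$-gradient of the augmented Lagrangian in [21, Section 4], when the objective and constraint functions have locally Lipschitzian second derivatives. This gradient is built from functions with locally Lipschitzian derivatives by sums, products and $\max\{0,\cdot\}$, so it is strongly semismooth. With $X$ a box, Theorem 4.1 then applies to the stationarity conditions of the nonconvex bound-constrained subproblem.
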